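# Non-Asymptotic Lower Bounds for (Sticky) Track-and-Stop: The Price of Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Track-and-Stop matches the lower bound $T^\star\log(1/\delta)$ of single-answer pure exploration as $\delta\to0$. Poiani, Bernasconi and Celli recently bounded its sample complexity at every $\delta$ for bounded means, and remarked that boundedness is unnecessary for Gaussian arms. We show that such guarantees are limited by the algorithm's own forced exploration, which starves arms whose weight is small but essential.

On $K$ Gaussian arms with equally spaced means in $[0,1]$, Track-and-Stop needs $\Theta(K^2B+K^{8/3}B^{2/3})$ samples, where $B$ is the size of its stopping threshold, although $O(K^2B)$ suffice. For $K\ge7$, its worst-case ratio to the lower bound, over best-arm instances with a given $T^\star$, tends to exactly $K^2/(6K-9)$. Over all single-answer problems the limit is $K^2/(4K-4)$, and the loss vanishes if and only if the means are confined to a range $o(\log^{1/4}(1/\delta))$. Even on one fixed instance, convergence to the lower bound can be arbitrarily slow, so boundedness cannot be dropped. Replacing one projection by a mixture removes all these effects.

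## 1 Introduction

A pure exploration algorithm samples from $K$ arms with unknown means $\mu$ until it can answer a question about $\mu$ with error probability at most $\delta$. The standard example is best-arm identification (BAI). When the correct answer is unique, about $T^\star(\mu)\log(1/\delta)$ samples are necessary. The Track-and-Stop algorithm (TaS) of Garivier & Kaufmann (2016) attains this value as $\delta\to0$. It computes the optimal sampling weights of the empirical means, projects them so that no weight is too small, and tracks the result.

Poiani, Bernasconi & Celli (2026) gave the first finite-confidence analysis of TaS and of its sticky variant S-TaS. Their bound for TaS depends on the instance only through $T^\star(\mu)$ and the range of the means. Its remainder has order $\log^{3/4}(1/\delta)$, up to iterated logarithms. Their Appendix C states that the bounded range is not needed for Gaussian arms. This leads to our question:

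> *How far can the dependence of this guarantee on the number of arms and on the range of the means be improved?*

The answer lies in a step that their analysis treats as an error term. The projection raises negligible weights to a floor, and it pays for this by subtracting *the same amount* from the other arms. An arm with a small weight can lose almost all of it, and TaS cannot stop until that arm has been sampled enough. We derive three consequences.

1. On equally spaced means, TaS loses a factor polynomial in $K$. We determine its sample complexity there up to absolute constants, at every $\delta$ (Theorem 1).
2. TaS is not uniformly optimal over instances with the same $T^\star$. We compute the worst-case loss exactly, and the largest range of means for which there is none (Theorem 2).
3. Without bounded means no remainder rate holds, even with instance-dependent constants (Theorem 3). This refutes the remark above. The theorems of Poiani et al. assume boundedness and are not contradicted.

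The lower bounds in the first two results hold with probability close to one, so they describe typical runs.

### 1.1 Related Work

**Finite-confidence upper bounds.** Degenne et al. (2019), Wang et al. (2021), Barrier et al. (2022) and Jourdan & Degenne (2023) analyze other sampling rules. The closest work is Poiani et al. (2026), who analyze TaS itself. Our upper bounds in Theorem 2 and Proposition 2 use their idea of following the *value* of the plug-in weights instead of their limit. The mixture that we use as a repair is not new: see Ménard (2019) and, recently, Goldberger & Rudi (2026). What we add is that mixture and projection are not interchangeable.

**Negative results.** Degenne & Koolen (2019) show that TaS can be suboptimal when several answers are correct. Barrier et al. (2022) discuss its instability when estimates are poor. Degenne et al. (2019) report experiments on a minimum-threshold problem in which TaS is still uncompetitive at $\delta=10^{-20}$. Our mechanism operates with a unique answer and accurate estimates. Moderate-confidence lower bounds for all algorithms (Simchowitz et al., 2017; Aronow et al., 2026) concern unavoidable costs, whereas ours is avoidable. We know of no earlier lower bound for the forced exploration step.

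## 2 Background

Arms are Gaussian with unit variance. A problem consists of a set $\mathcal M\subseteq\mathbb R^K$ and a map $i^\star$ from $\mathcal M$ to a finite set of answers. We write $\neg i=\{\lambda\in\mathcal M:i^\star(\lambda)\ne i\}$. In BAI, $\mathcal M$ contains all vectors with a unique largest coordinate, and $i^\star$ returns its index. After $t$ rounds, $N(t)$ is the vector of counts and $\hat\mu(t)$ the vector of empirical means.

**Additional notation.** Let $\ell=\log(1/\delta)$, and let $\Sigma_K$ be the probability simplex. For $w\in\mathbb R_+^K$, put
$$\|x\|_w^2=\tfrac12\sum_kw_kx_k^2,\qquad V_i(w,x)=\inf_{\lambda\in\neg i}\|x-\lambda\|_w^2,\qquad V(w,x)=\max_iV_i(w,x).$$
If $\mu\in\mathcal M$, only $i=i^\star(\mu)$ contributes to $V(w,\mu)$. Hence $V(\cdot,\mu)$ is nondecreasing, positively homogeneous and superadditive.

**Lower bound.** The characteristic time is defined by $T^\star(x)^{-1}=\max_{\omega\in\Sigma_K}V(\omega,x)$, and the maximizers are the oracle weights of $x$. Every $\delta$-correct algorithm has $\mathbb E_\mu[\tau_\delta]\ge T^\star(\mu)\log(1/(2.4\delta))$ (Garivier & Kaufmann, 2016).

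**Track-and-Stop.** TaS first pulls each arm once. In round $s\ge K$, it computes oracle weights $\omega(s)$ of $\hat\mu(s)$. It then takes a sup-norm projection $\tilde\omega(s)$ of $\omega(s)$ onto
$$\Sigma_K\cap[\epsilon_s,1]^K,\qquad \epsilon_s=\tfrac12(K^2+s)^{-1/2}.$$
With $W(t)=\sum_{s=K}^{t-1}\tilde\omega(s)$, the next arm maximizes $W_k(s+1)-N_k(s)$. This is the C-Tracking rule. The stopping time $\tau_\delta$ is the first $t\ge K$ at which $Z_t=V(N(t),\hat\mu(t))$ reaches
$$\beta_{t,\delta}=\ell+K\log(4\ell+1)+6K\log(\log t+3),$$
which is the threshold used by Poiani et al. Our results hold for every choice among multiple oracle weights or projections.

We call *Mixed TaS* the same algorithm with $\tilde\omega_k(s)=(1-K\epsilon_s)\omega_k(s)+\epsilon_s$.

**The known guarantee.** Suppose all means in $\mathcal M$ lie in an interval of length $R\ge2$. Theorem 1 of Poiani et al., which clips $\hat\mu(s)$ to this interval in the sampling rule, gives
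$$\mathbb E_\mu[\tau_\delta]\le O(K^4)+\inf\{t:\beta_{t,\delta}\le t/T^\star(\mu)-g(t)\},\qquad g(t)=\widetilde O\big(R^3K^2\sqrt t+R\sqrt K\,t^{3/4}\big).\tag{1}$$

**Good event.** The sampling rule does not depend on $\delta$, so we let it run forever. Let $\bar X_{k,n}$ be the average of the first $n$ samples of arm $k$. With $f=f(t)=8\log t$, define
$$\mathcal E_t=\big\{|\bar X_{k,n}-\mu_k|\le\sqrt{f/n}\ \text{ for all }k\text{ and all }n\le t\big\}.$$

## 3 A Tight Bound on Equally Spaced Means

We first describe what the projection does.

**Lemma 1 (Projection).** *Let $K\ge2$, $\omega\in\Sigma_K$ and $0<\epsilon<1/K$. Define the level $v$ by $\sum_j\min\{\omega_j,v\}=K\epsilon$, and let $\bar v=\max\{v,2\epsilon\}$. Then $\bar v\le K\epsilon$, and every sup-norm projection $p$ of $\omega$ onto $\Sigma_K\cap[\epsilon,1]^K$ satisfies*
$$\epsilon+(\omega_k-\bar v)_+\le p_k\le3\epsilon+(\omega_k-\bar v)_+ .$$
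*The first inequality is an equality when $v\ge2\epsilon$.*

*Proof.* Since $\sum_j\min\{\omega_j,v\}\ge\min\{1,v\}$, we have $v\le K\epsilon$. The vector $p^\circ_k=\epsilon+(\omega_k-v)_+$ is feasible, and $p^\circ_k-\omega_k\in[\epsilon-v,\epsilon]$. Hence $\|p-\omega\|_\infty\le\bar v-\epsilon$. Together with $p_k\ge\epsilon$, this gives the first inequality. If $v\ge2\epsilon$, it reads $p\ge p^\circ$, so $p=p^\circ$ because both sum to one. Otherwise $p_k\le\omega_k+\epsilon$, which gives the second inequality. ∎

We write $v_s,\bar v_s$ for the levels in round $s$. An arm below the level receives only forced exploration, even if its oracle weight is of order $K\epsilon_s$.

**Theorem 1 (Equally spaced means).** *There are absolute constants $c,C,K_0>0$ with the following property. Let $K\ge K_0$, $\delta\in(0,1)$ and $B=\beta_{K,\delta}$. In BAI with $\mu_k=1-k/K$, TaS satisfies*
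$$c\,\big(K^2B+K^{8/3}B^{2/3}\big)\le\mathbb E_\mu[\tau_\delta]\le C\,\big(K^2B+K^{8/3}B^{2/3}\big),$$
*and $\tau_\delta$ lies between these bounds with probability at least $1-1/K$. Mixed TaS satisfies $\mathbb E_\mu[\tau_\delta]\le CK^2B$.*

*The bounds in expectation also hold when $\mathcal M$ is restricted to $[-1,2]^K$, with or without clipping.*

Here $T^\star(\mu)\asymp K^2$. At fixed $\delta$, the bound (1) is $\widetilde O(K^{10})$, while the true order is $\widetilde\Theta(K^{10/3})$.

For $\ell\ge K\log K$ we have $B\asymp\ell$, so the ratio of TaS to the lower bound is $\Theta(1+(K^2/\ell)^{1/3})$. TaS therefore comes within a constant factor of the lower bound only when $\delta\le e^{-\Omega(K^2)}$. For Mixed TaS, $\delta\le K^{-K}$ is enough.

**Proof sketch.** Once the estimates are accurate, $\omega_k(s)\asymp k^{-2}$, so $\sum_j\min\{\omega_j,\omega_k\}\asymp1/k$. Up to time $t$, the arms with index beyond $n\asymp\sqrt t/K$ are below the level and get only $O(\sqrt t)$ samples. The evidence against the first of them is of order $\sqrt t\,(n/K)^2\asymp t^{3/2}/K^4$. This reaches $B$ at $t\asymp K^{8/3}B^{2/3}$.

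Forced exploration alone does not make the top arms accurate by that time. Appendix A therefore shows that inaccurate rounds are few, and that they contribute little evidence against one of the starved arms.

## 4 Lower Bounds Without Bounded Means

For $T>0$ and a class $\mathcal P$ of $K$-armed problems, define the worst-case ratio
$$\Gamma_\delta(\mathcal P)=\sup\frac{\mathbb E_\mu[\tau_\delta]}{T\log(1/\delta)}.$$
The supremum is over all problems in $\mathcal P$ and all their instances with $T^\star(\mu)=T$.

**Theorem 2 (Exact worst-case ratio).** *Fix $K\ge7$ and $T>0$. For TaS:*

1. *For best-arm identification, $\displaystyle\lim_{\delta\to0}\Gamma_\delta=\frac{K^2}{6K-9}$.*
2. *For the class of all single-answer problems, $\displaystyle\lim_{\delta\to0}\Gamma_\delta=\frac{K^2}{4K-4}$.*
3. *For the class of single-answer problems with $\mathcal M\subseteq[-R_\delta,R_\delta]^K$, we have $\limsup_{\delta\to0}\Gamma_\delta\le1$ if and only if $R_\delta=o(\log^{1/4}(1/\delta))$.*

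Uniform sampling has asymptotic ratio at most $K/2$ in BAI. In the worst case, then, TaS improves on uniform sampling by a factor below three, however small $\delta$ is. Part 3 says exactly how far boundedness can be relaxed. The bound (1) covers ranges up to roughly $\ell^{1/6}$, and the true limit is $\ell^{1/4}$.

**Proof sketch.** Take $m-1$ arms of constant weight, one arm of small weight $\theta$, and $K-m$ arms of negligible weight. The level is then at least about $K\epsilon_s/m$. By time $t$, the small arm gets about
$$\sqrt t+\int_0^t\Big(\theta-\frac{K}{2m\sqrt s}\Big)_+ds$$
samples instead of $\theta t$. For the worst $\theta$, this is a fraction $1-(1-m/K)^2$ of its share.

Conversely, the forced exploration received during $[0,t]$ repays what is subtracted during $[(1-m/K)^2t,\,t]$, so no instance is worse. A general problem allows $m=2$. BAI always has two arms of constant weight, which forces $m=3$. See Appendix B.

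The hard instance in Theorem 2 depends on $\delta$. One might hope to keep the rate in (1) by letting the constants depend on the instance. The next result excludes this.

**Theorem 3 (No rate on a fixed instance).** *Let $K\ge7$, and let $r$ be a positive function with $r(\ell)=o(\ell)$. There is a single-answer problem with two possible answers, and an instance with $T^\star(\mu)=1$, on which TaS satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]-\log(1/\delta)}{r(\log(1/\delta))}=\infty.$$

**The proof idea.** The oracle weights of $\mu$ are $(\frac12,\frac12,0,\dots,0)$. For a sparse sequence of times $t_j$, we add nearly optimal weights that shift some mass from arm 2 to arm 1. These weights are good only if arm 3 receives a weight of order $t_j^{-1/2}$. With constant probability, estimation noise makes them look optimal around time $t_j$. The projection then keeps the shift but cuts the weight of arm 3. See Appendix C.

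**Sticky Track-and-Stop.** Theorems 2 and 3 also hold for S-TaS, because it chooses the same weights as TaS in every round that the proofs inspect (Appendix D).

**Direct tracking.** The other rule of Garivier & Kaufmann (2016) has no projection. D-Tracking pulls the least sampled arm if some count is below $\sqrt s-K/2$. Otherwise it pulls an arm maximizing $s\omega_k(s)-N_k(s)$. Equalizing these deficits has the same effect.

**Proposition 1.** *Fix $K\ge7$ and $T>0$. For BAI with D-Tracking, $\liminf_{\delta\to0}\Gamma_\delta\ge K/3$.*

**Removing the projection.** With the mixture, the remark of Poiani et al. on unbounded Gaussian means becomes true.

**Proposition 2.** *For all $K$ and $T>0$ there is $C_{K,T}$ such that, on every single-answer problem and instance with $T^\star(\mu)=T$, Mixed TaS has $\mathbb E_\mu[\tau_\delta]\le T\ell+C_{K,T}\,\ell^{3/4}\sqrt{\log\ell}$ whenever $\ell\ge2$.*

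## 5 Conclusion

Forced exploration uses a vanishing fraction of the samples, yet it can multiply the sample complexity of TaS by a factor of order $K$. Its cost should be charged to the arms in proportion to their weights.

Some questions remain open. We have no matching upper bound for D-Tracking. Theorem 1 uses the fact that the threshold is at least $K$, so it does not cover the smaller thresholds that are available for BAI. Finally, we treated only Gaussian arms.

## A Equally Spaced Means

This appendix proves Theorem 1. The auxiliary Lemmas 2–5 are in Appendix E. Here $o(\cdot)$ refers to $K\to\infty$, uniformly in $\delta$. Note that $B\ge6K$.

Put $\Delta_k=(k-1)/K$ for $k\ge2$ and $\Delta_1=1/K$. Let $\hat\Delta_k=\max_j\hat\mu_j(s)-\hat\mu_k(s)$, and call the empirically best arm the leader. We work on $\mathcal E_t$, where for $s\le t$ the error of arm $k$ is at most $\rho_k=\sqrt{f/N_k(s)}$.

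Call arm $k$ *resolved* if $\rho_k\le\Delta_k/4$. If all arms are resolved, then arm 1 leads and $\hat\Delta_k\in[\Delta_k/2,3\Delta_k/2]$ for $k\ge2$. Lemma 5 then gives absolute constants $c_1,C_1$ with
$$c_1k^{-2}\le\omega_k(s)\le C_1k^{-2}\quad\text{for all }k.\tag{2}$$

### A.1 Lower bound

For every $k\ge2$ and $s\le t$,
$$Z_s\le N_k(t)\Delta_k^2+2f.\tag{3}$$
Indeed, for an answer $i\ne1$, move coordinates $i$ and $1$ of $\hat\mu(s)$ to their true values. This costs at most $f$. For the answer 1, move coordinates $1$ and $k$ to $\mu_1$. This costs at most $f/2+N_k(s)(\Delta_k+\rho_k)^2/2$.

With $k=2$ and $t=\lfloor K^2B/4\rfloor$, (3) gives $Z_s<B/2$ for all $s\le t$, so $\tau_\delta>t$. This proves the lower bound when $B\ge K^2$.

Now let $B<K^2$, and set
$$t=\lfloor c_0K^{8/3}B^{2/3}\rfloor,\qquad n=\lceil6C_1\sqrt t/K\rceil\asymp(KB)^{1/3},$$
where $c_0$ is a small absolute constant. Then $2n\le K$, $f=O(\log B)$ and $K^{2/3}\lesssim n\lesssim B^{2/3}$.

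**Early rounds.** Let $M=289fK^2/n^2$ and $s_1=\lceil4M^2+4MK\rceil$. Since $M\ge3+\log K$, Lemma 2 gives $N_j(s)\ge M$ for all $j$ and all $s\ge s_1$. Equivalently, $\rho_j\le n/(17K)$.

By pigeonhole, some $k\in\{n+1,\dots,2n\}$ has $W_k(s_1)\le s_1/n$. Fix this arm. As $n/K\le\Delta_k\le2n/K$,
$$W_k(s_1)\Delta_k^2=O\big(f^2K^2/n^3+fK/n\big)=o(B).\tag{4}$$
For $s_1\le s<t$, all arms with index above $n$ are resolved, and $\hat\Delta_k\ge\Delta_k/2$.

**Rounds in which all arms are resolved.** By (2),
$$\sum_j\min\{\omega_j(s),\omega_k(s)\}\le\frac{2C_1}n\le\frac K{3\sqrt t}<K\epsilon_s .$$
Hence $\omega_k(s)<v_s$.

**The other rounds.** Let $j\le n$ be the unresolved arm with the largest radius. Then $\rho_j>\Delta_j/4\ge1/(4K)$. By the choice of $j$, every empirical mean is at most $\mu_1+\rho_j$. Arms $1$, $2$ and $j$ have empirical means at least $\mu_1-5\rho_j$, so their empirical gaps are at most $6\rho_j$.

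If $j$ is not the leader, Lemma 5 gives
$$\omega_k(s)\le\alpha\,\omega_j(s),\qquad\alpha=288\rho_j^2/\Delta_k^2\le1.$$
If $j$ is the leader, the same inequality holds: apply Lemma 5 to an arm in $\{1,2\}\setminus\{j\}$, and use that the leader has the largest weight. Since $\alpha\le1$, Lemma 1 gives
$$(\omega_k(s)-\bar v_s)_+\le\alpha(\omega_j(s)-\bar v_s)_+\le\alpha\,\tilde\omega_j(s).$$

For $s\ge s_1$, Lemma 2 gives $W_j(s+1)\le2N_j(s)$ and $W_j(s)\ge1$. Therefore $\sum_{s_1\le s<t}\tilde\omega_j(s)/N_j(s)\le2\log t$ for each $j$. Combining both kinds of rounds,
$$\Delta_k^2\sum_{s_1\le s<t}(\omega_k(s)-\bar v_s)_+\le288f\sum_{j\le n}\sum_{s_1\le s<t}\frac{\tilde\omega_j(s)}{N_j(s)}=O(n\log^2B)=o(B).\tag{5}$$

**Conclusion.** Lemmas 1 and 2, with (4) and (5), give
$$N_k(t)\Delta_k^2\le3\sqrt t\,(2n/K)^2+o(B)\le\big(588C_1^2c_0^{3/2}+o(1)\big)B.$$
For small $c_0$ this is at most $B/4$. By (3), $Z_s<B/2$ for all $s\le t$. So $\tau_\delta>t$ on $\mathcal E_t$, and Lemma 3 finishes the proof.

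### A.2 Upper bound

Write $t=C_0(K^2b+K^{8/3}b^{2/3})$ for TaS and $t=C_0K^2b$ for Mixed TaS, where $C_0$ is a large absolute constant. By Lemma 3, it suffices to show $Z_t\ge\beta_{t,\delta}$ on $\mathcal E_t$ for every integer $t$ with $b\ge B$. For large $K$ we have $t\le b^4$. Hence $f\le32\log b$ and $\beta_{t,\delta}\le B+6K\log(4b/K)\le25b$.

**Step 1: all arms are resolved by time $t/2$.** For $s\ge t/4$, Lemma 2 gives $N_k(s)\ge\sqrt t/4$, so all radii are at most $\rho=2\sqrt f\,t^{-1/4}$. Let $z=\lceil1+8K\rho\rceil$, so that $2\le z\le K$.

Arms $k>z$ are resolved and have $\hat\Delta_k\ge\Delta_k/2$. They contribute at most $7K^2$ to $H=\sum_{k\ne\text{leader}}\hat\Delta_k^{-2}$. Arms $k\le z$ have $\hat\Delta_k\le2z/K$, and one of them leads.

Call an arm $k\le z$ *coarse* if $N_k(s)<16K^2f$, that is, if $\rho_k>1/(4K)$. We claim that if a coarse arm exists, then some coarse arm has weight at least $1/(340z^2)$. There are two cases.

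- *The leader is coarse.* Let $j\le z$ be the non-leader with the smallest empirical gap. Then $H\le7K^2+z\hat\Delta_j^{-2}$.
- *The leader $i$ is not coarse.* Each other non-coarse arm $k\le z$ has $\hat\Delta_k\ge|k-i|/(2K)$, so these arms contribute at most $14K^2$. Let $j$ be the coarse arm with the smallest empirical gap. Then $H\le21K^2+z\hat\Delta_j^{-2}$.

In both cases Lemma 5 gives $\omega_j(s)\ge1/(4H\hat\Delta_j^2)\ge1/(340z^2)$. In the first case the leader has at least this weight. The claim follows.

At least half of this weight survives in $\tilde\omega(s)$. For Mixed TaS, this holds because $K\epsilon_s\le1/2$. For TaS, it follows from Lemma 1, because $t\ge K^3b^{1/3}$ gives
$$z^2K\epsilon_s=O\big(K/\sqrt t+K^3f/t\big)=o(1).$$

By Lemma 2, an arm accumulates weight at most $17K^2f$ while it is coarse. So the number of rounds in $[t/4,t]$ with a coarse arm is
$$O(z^3K^2f)=O\big(K^2f+K^5f^{5/2}t^{-3/4}\big)=o(t),$$
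where we used $t\ge K^2b$ and $t^{7/4}\ge K^5b^{1/4}$. Counts never decrease, so no arm is coarse from time $t/2$ on. All arms are then resolved.

**Step 2: every arm gets enough samples.** For $t/2\le s<t$, (2) holds. Let $k\le c_1\sqrt t/(4K)$ and $y=c_1/(2k^2)$. Then
$$\sum_j\min\{\omega_j(s),y\}\ge ky\ge2K\epsilon_s .$$
Thus $\bar v_s\le y$ and $\tilde\omega_k(s)\ge\omega_k(s)/2$. For Mixed TaS, the last inequality holds for every $k$. For all these arms, Lemma 2 gives
$$N_k(t)\Delta_k^2\gtrsim t/K^2\ge C_0b.$$
For the remaining arms of TaS, forced exploration gives
$$N_k(t)\Delta_k^2\gtrsim t^{3/2}/K^4\ge C_0^{3/2}b.$$
The implied constants do not depend on $C_0$. By Lemma 5, $Z_t\ge\frac1{16}\min_kN_k(t)\Delta_k^2$, which exceeds $25b$ for large $C_0$.

### A.3 The bounded model

Restrict $\mathcal M$ to $[-1,2]^K$. Both proofs inspect $\omega(s)$ only when all errors are below 1. In those rounds $\hat\mu(s)$ is inside the box, clipping does nothing, and $V(\cdot,\hat\mu(s))$ is unchanged.

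Only (3) changes, since the other coordinates must now be moved into the box. The extra cost is at most
$$Y=\tfrac12\sum_k\sum_{n\ge1}n\big(|\bar X_{k,n}-\mu_k|-1\big)_+^2.$$
A standard normal $X$ satisfies $\mathbb E(|X|-a)_+^2\le e^{-a^2/2}$. Hence $\mathbb EY\le K\le B/6$, and $Y<B/2$ with probability at least $2/3$. In Appendix A.1 the right side of (3) was below $B/2$, so the lower bound in expectation persists. ∎

## B The Exact Worst-Case Ratio

This appendix proves Theorem 2. Here $K$ and $T$ are fixed, and asymptotic notation is uniform over problems and instances. Let $m=3$ for BAI and $m=2$ otherwise. Put $\kappa=K/m>2$ and $q_0=1-1/\kappa$. The limits claimed in parts 1 and 2 both equal $1/(1-q_0^2)$.

On $\mathcal E_t$, Lemmas 2 and 4 give, uniformly for $t^{1/3}\le s\le t$,
$$\|\hat\mu(s)-\mu\|_\infty=o(1),\qquad T^\star(\hat\mu(s))=T+o(1),\qquad V(\omega(s),\mu)\ge\frac{1-o(1)}T.\tag{6}$$
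Since $V(N(s),\mu)\le s/T$, Lemma 4 also gives, for all $K\le s\le t$,
$$Z_s=V(N(s),\mu)+O(\sqrt{t\log t}).\tag{7}$$

### B.1 Upper bounds

The $m-1$ largest coordinates of $\omega(s)$ are at least $1/(2K)$. This is trivial for $m=2$. For BAI it holds because no weight exceeds $1/2$ (Lemma 5). We claim that for every $k$,
$$\tilde\omega_k(s)\ge(1-2K^2\epsilon_s)\,\omega_k(s)-(\kappa-1)\epsilon_s.\tag{8}$$

- If $\omega_k(s)<\kappa\epsilon_s$, this follows from $\tilde\omega_k(s)\ge\epsilon_s$.
- If $k$ is among the $m-1$ largest coordinates, it follows from $\tilde\omega_k(s)\ge\omega_k(s)-K\epsilon_s$.
- Otherwise $m$ coordinates are at least $\kappa\epsilon_s$. Then $\bar v_s\le\kappa\epsilon_s$, and Lemma 1 gives (8).

Fix $q\in(q_0,1)$. Use $\tilde\omega_k(s)\ge\epsilon_s$ for $s<q^2t$ and (8) afterwards. By Lemma 2,
$$N_k(t)\ge\big(1-\kappa(1-q)\big)\sqrt t-O(1)+(1-o(1))\sum_{q^2t\le s<t}\omega_k(s).$$
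The coefficient of $\sqrt t$ is positive, so for large $t$ the first two terms can be dropped. Monotonicity and superadditivity of $V(\cdot,\mu)$, with (6) and (7), now give
$$Z_t\ge(1-q^2-o(1))\,t/T\quad\text{on }\mathcal E_t.$$
Fix $\eta>0$. For small $\delta$, this exceeds $\beta_{t,\delta}$ for all $t\ge(1+\eta)T\ell/(1-q^2)$. Apply Lemma 3, and let $\eta\downarrow0$ and $q\downarrow q_0$. This proves the upper bounds in parts 1 and 2.

For part 3, Lemmas 1 and 2 give $N_k(t)\ge\sum_{\sqrt t\le s<t}\omega_k(s)-O(\sqrt t)$. Every $\lambda\in\mathcal M$ has $|\lambda_k-\mu_k|\le2R_\delta$. Hence
$$Z_t\ge(1-o(1))\,t/T-O(R_\delta^2\sqrt t)\quad\text{on }\mathcal E_t.$$
If $R_\delta=o(\ell^{1/4})$, the last term is $o(t)$ for $t\ge T\ell$. Lemma 3 then gives $\limsup\Gamma_\delta\le1$.

### B.2 Lower bounds

Fix $q\in(0,q_0]$ and $\eta\in(0,1)$. Let $\gamma=1-2qq_0+q^2$, which lies in $[1-q_0^2,1)$. Set
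$$t=\Big\lfloor\frac{(1-\eta)T\ell}\gamma\Big\rfloor,\qquad\theta=\frac\kappa{2q\sqrt t},\qquad G=\sqrt{\frac2{T\theta}}.$$

For $m=3$, take BAI with
$$\mu=(0,-\Delta,-G,-t,\dots,-t).$$
For $m=2$, take the problem of finding the signs of the first two means, with
$$\mu=(\Delta,G,0,\dots,0).$$
In that problem $V(w,x)=\frac12\min\{w_1x_1^2,w_2x_2^2\}$. Its oracle weights are $2/(T^\star(x)x_k^2)$ for $k\le2$ and zero otherwise.

In both cases, continuity lets us choose $\Delta$ so that $T^\star(\mu)=T$. Then $\Delta\asymp1$, while $G\asymp t^{1/4}$.

Work on $\mathcal E_t$. By (6) and Lemma 5, for $t^{1/3}\le s\le t$,
$$\omega_m(s)=(1+o(1))\theta,\qquad\sum_{k>m}\omega_k(s)=O(t^{-2}).\tag{9}$$
Thus $mv_s\ge K\epsilon_s-O(t^{-2})$, so $v_s\ge(\kappa-o(1))\epsilon_s\ge2\epsilon_s$. The equality case of Lemma 1 gives
$$\begin{aligned}N_m(t)&\le\sqrt t+\int_0^t\Big(\theta-\frac\kappa{2\sqrt s}\Big)_+ds+o(\sqrt t)\\&=\sqrt t+(1-q^2)\theta t-\kappa(1-q)\sqrt t+o(\sqrt t)\\&=(\gamma+o(1))\,\theta t.\end{aligned}$$

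Moving $\mu_m$ just past $0$ changes the answer. Therefore
$$V(N(t),\mu)\le N_m(t)G^2/2\le(1-\eta+o(1))\ell.$$
By (7) and monotonicity, $Z_s<\ell$ for all $s\le t$. So $\tau_\delta>t$ on $\mathcal E_t$, an event whose probability tends to one.

Taking $q=q_0$ and $\eta\downarrow0$ proves parts 1 and 2.

For part 3, suppose $R_\delta\ge c\,\ell^{1/4}$ along a sequence $\delta\to0$. Since $G=O(\sqrt q\,\ell^{1/4})$, a small $q$ ensures $G+1\le R_\delta$ for small $\delta$ along this sequence. Restricting the sign problem to the box then changes nothing above. Hence $\limsup\Gamma_\delta\ge1/\gamma>1$. ∎

## C No Rate on a Fixed Instance

This appendix proves Theorem 3.

### C.1 The construction

Let $\eta_j=1/j!$ and $t_0=16$. For $j\ge1$, choose an integer $t_j\ge\exp(t_{j-1})$ so large that $r(\ell)\le\eta_j^2\ell$ for all $\ell\ge t_j/2$. Put
$$\theta_j=\frac8{7\sqrt{t_j}},\qquad\sigma_j=\frac1{\log t_j},\qquad S_j=\frac{\eta_j}{\theta_j}.$$
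Then $S_j$ is increasing, $S_{j-1}\le\log t_j$, $\sigma_j\le\eta_j$ and $\sigma_{j+1}\le1/t_j$.

For a weight vector $w$, write $|w|=w_1+w_2+w_3$ and $u=w_1-w_2$. Let $\mathcal A\subset\mathbb R_+^3$ consist of the coefficient vectors $a$ of the following linear forms in $(w_1,w_2,w_3)$:
$$\begin{aligned}&\text{base:}&&|w|,\\&\text{left wall:}&&|w|+u,\\&\text{wall }i\ge1:&&(1+\eta_{i+1})|w|-u+S_iw_3,\\&\text{penalty }i\ge1:&&|w|+\sigma_i(\theta_i|w|-w_3).\end{aligned}$$
Define
$$\Lambda=\{(\sqrt{2a_1},\sqrt{2a_2},\sqrt{2a_3}):a\in\mathcal A\},\qquad\mathcal M=(\{0\}\cup\Lambda)\times\mathbb R^{K-3}.$$
Every $a$ has $a_1+a_2\ge2$, so $\Lambda$ is bounded away from $0$.

The question is whether the first three means are all zero, and the instance is $\mu=0$. Then $V(w,0)=\inf_a\langle a,w\rangle$. This is at most 1 on the simplex and equals 1 at $(\frac12,\frac12,0,\dots,0)$. So $T^\star(\mu)=1$.

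Fix a large $j$, drop the index from $t_j,\eta_j,\theta_j,\sigma_j$, and work on $\mathcal E_t$. Limits are taken as $j\to\infty$, and $\widetilde O$ hides powers of $\log t$.

### C.2 The plug-in weights

The value $V(w,x)$ is homogeneous in $(w_1,w_2,w_3)$ and ignores the other weights. Hence $\omega(s)$ is supported on the first three arms.

By (6), every form is at least $1-o(1)$ at $\omega(s)$ for $t^{1/3}\le s\le t$. Each fixed penalty $i$ gives $\omega_3(s)\le\theta_i+o(1)$, so $\omega_3(s)\to0$. The left wall and each fixed wall then give $\omega_1(s)-\omega_2(s)\to0$. Consequently $N_1(s),N_2(s)\ge s/3$ for $t^{2/5}\le s\le t$.

Fix such a round $s$, and let $x=\hat\mu(s)$ and $h=s^{-2/5}$. We have
$$|x_1|,|x_2|=\widetilde O(s^{-1/2}),\qquad|x_3|=\widetilde O(s^{-1/4}).$$
The wrong answer has value $o(1)$. So $\omega(s)$ maximizes $\inf_aF_a(w)$ over the weights supported on the first three arms with $|w|=1$, where
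$$F_a(w)=\langle a,w\rangle-\sum_{k\le3}w_k\sqrt{2a_k}\,x_k+\|x\|_w^2.$$

Let $\phi_k=(1-x_k/\sqrt2)^2$, $\bar\phi=(\phi_1+\phi_2)/2$ and $\xi=(\phi_1-\phi_2)/2$. Both $\bar\phi-1$ and $\xi$ are $\widetilde O(s^{-1/2})$. For the base form,
$$F_{\rm base}(w)=\bar\phi+\xi u+(\phi_3-\bar\phi)w_3=\bar\phi+\xi u+o(\sigma)w_3.\tag{10}$$
For penalty $i$, the inequality $|\sqrt{a_k}-1|\le|a_k-1|$ gives, uniformly in $i$,
$$F_a(w)=F_{\rm base}(w)+\sigma_i\big[(1+o(1))\theta_i-(1+o(1))w_3\big].\tag{11}$$

**A test point.** Take $w_3=\theta$. Take $u=\eta-h$ if $\xi>0$, and $u=h$ otherwise.

At this point every wall has $\langle a,w\rangle\ge1+h$. For the left wall this is clear. For $i<j$, use $\eta_{i+1}\ge\eta$. For $i\ge j$, use $S_i\theta\ge\eta$. Since $\|x\|_w=\widetilde O(s^{-1/2})=o(h)$, the triangle inequality gives $F_a(w)\ge F_{\rm base}(w)$ for all walls.

By (11), every penalty has $F_a(w)\ge F_{\rm base}(w)-o(\sigma\theta)$. Here we use $\theta_i\ge2\theta$ for $i<j$, and $\sigma_i\le1/t$ for $i>j$. Therefore the optimal value $F^\star$ satisfies
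$$F^\star\ge\bar\phi+\xi_+\eta-|\xi|h-o(\sigma\theta).\tag{12}$$

**The optimum.** Now let $w=\omega(s)$. By (12), $F_a(w)\ge1-\widetilde O(s^{-1/2})$ for every $a$. The left wall and wall $j-1$ have coefficients $\widetilde O(1)$, so for them
$$F_a(w)=\langle a,w\rangle+\widetilde O(s^{-1/2}+s^{-1/4}w_3).$$
It follows that
$$-h-w_3\le u\le\eta+h+(S_{j-1}+1)w_3,\tag{13}$$
and hence $\xi u\le\xi_+\eta+|\xi|h+o(\sigma)w_3$.

Insert this into (10) and (11) with $i=j$, and compare with (12). We obtain $(1-o(1))\sigma w_3\le(1+o(1))\sigma\theta+2|\xi|h$. That is,
$$\omega_3(s)\le(1+o(1))\theta+\widetilde O(s^{-9/10})\le\big(\tfrac87+o(1)\big)s^{-1/2}.\tag{14}$$

Suppose in addition that $s\ge t/16$ and $\xi\ge t^{-1/2}/2$. Then $w_3=O(\theta)$, and comparing (10) with (12) gives $\xi u\ge\xi(\eta-h)-o(\sigma\theta)$. Since $\sigma\le\eta$,
$$\omega_1(s)-\omega_2(s)\ge(1-o(1))\eta.\tag{15}$$

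### C.3 The loss

Only three weights are nonzero, so $v_s\ge K\epsilon_s/3\ge2\epsilon_s$. For $s\ge t^{2/5}$ this level is at least $(\frac76-o(1))s^{-1/2}$, which exceeds the bound (14). Arms 1 and 2 are above the level. By Lemma 1,
$$\tilde\omega_3(s)=\epsilon_s,\qquad\tilde\omega_1(s)-\tilde\omega_2(s)=\omega_1(s)-\omega_2(s).$$
In particular, $N_3(t)\le(1+o(1))\sqrt t$.

Let $\mathcal B$ be the event that $\bar X_{1,n}\le-t^{-1/2}$ and $\bar X_{2,n}\ge0$ for all $n\in[t/48,t]$. View the two random walks as Brownian motions at integer times. By Brownian scaling, $\mathbb P(\mathcal B)\ge p$ for an absolute constant $p>0$.

On $\mathcal E_t\cap\mathcal B$, we have $\xi\ge t^{-1/2}/2$ for all $s\in[t/16,t]$. Use (15) in these rounds, and (13) and (14) in the rounds between $t^{2/5}$ and $t/16$. This gives
$$N_1(t)-N_2(t)\ge\big(\tfrac{15}{16}-o(1)\big)\eta t.$$
Since $\eta_{j+1}=o(\eta)$ and $S_j\sqrt t=\frac78\eta t$, wall $j$ yields
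$$V(N(t),0)\le t-\tfrac{15}{16}\eta t+\tfrac78\eta t+o(\eta t)=t-\big(\tfrac1{16}-o(1)\big)\eta t.$$

Choose $\delta$ with $\ell=(1-\eta/20)t$. By (7) and monotonicity, $\tau_\delta>t$ on $\mathcal E_t\cap\mathcal B$. On all of $\mathcal E_t$, (7) and $V(N(s),0)\le s$ give $\tau_\delta\ge\ell-O(\sqrt{t\log t})$. With Lemma 3,
$$\mathbb E_\mu[\tau_\delta]-\ell\ge(p-o(1))\,\eta t/20.$$
Since $r(\ell)\le\eta^2t$ and $\eta\to0$, the theorem follows. ∎

## D Variants of Track-and-Stop

**Sticky Track-and-Stop.** In a single-answer problem, S-TaS maximizes $V_i(\cdot,\hat\mu(s))$, where $i$ is the answer of some model in
$$C_s=\{\lambda\in\mathcal M:\|\hat\mu(s)-\lambda\|^2_{N(s)}\le8K\log s\}.$$
Appendices B and C inspect $\omega(s)$ only on $\mathcal E_t$ and for $s\ge t^{1/3}$. In those rounds $C_s$ is nonempty:

- In B.1 only rounds $s\ge\sqrt t$ are used, and there $\mu\in C_s$.
- In B.2, $\hat\mu(s)\in C_s$.
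- In Appendix C, $(0,0,0,\hat\mu_4(s),\dots,\hat\mu_K(s))\in C_s$, because $3f/2\le8K\log s$.

All of $C_s$ is within $o(1)$ of $\mu$, while every alternative is at sup-distance at least $\sqrt{2/T}$ from $\mu$. So $i=i^\star(\mu)$. The other answers have value $o(1)$, and hence $\omega(s)$ is a valid choice for TaS.

**Proof of Proposition 1.** Use the BAI instance of Appendix B.2 with $\kappa=K/3$, $t=\lfloor(1-\eta)\kappa T\ell\rfloor$ and $\theta=\kappa/\sqrt t$. D-Tracking ensures $N_k(s)\ge\sqrt s-K/2-1$ (Garivier & Kaufmann, 2016, Lemma 8). So (6), (7) and (9) still hold on $\mathcal E_t$.

Suppose arm 3 is pulled after round $s\in[t^{1/3},t)$. If the pull is forced, then $N_3(s)\le\sqrt t$. Otherwise arm 3 maximizes the deficit $d_k=s\omega_k(s)-N_k(s)$. The deficits sum to zero, so
$$3d_3\ge-\sum_{k>3}d_k\ge(K-3)\sqrt s-O(1).$$
Thus $N_3(s)\le(1+o(1))\theta s-(\kappa-1)\sqrt s+O(1)\le(1+o(1))\sqrt t$.

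It follows that $N_3(t)\le(1+o(1))\sqrt t$, and so $V(N(t),\mu)\le N_3(t)/(T\theta)\le(1-\eta+o(1))\ell$. As before, $\tau_\delta>t$ on $\mathcal E_t$. Let $\eta\downarrow0$. ∎

**Proof of Proposition 2.** For large $t$ we have $\sum_{s=K}^{t-1}\epsilon_s\ge\log K$. Lemma 2 then gives, coordinatewise,
$$N(t)\ge\sum_{s=K}^{t-1}(1-K\epsilon_s)\,\omega(s).$$
On $\mathcal E_t$, Lemmas 2 and 4 give $V(\omega(s),\mu)\ge1/T-O(s^{-1/4}\sqrt{\log t})$ for $s\ge\sqrt t$. By superadditivity and (7),
$$Z_t\ge t/T-O(t^{3/4}\sqrt{\log t}),$$
with constants depending only on $K$ and $T$. Lemma 3 concludes. ∎

## E Auxiliary Tools

**Lemma 2 (Tracking).** *For TaS, S-TaS and Mixed TaS, and all $t\ge K$,*
$$-\log K\le N_k(t)-W_k(t)\le2,\qquad N_k(t)\ge\sqrt{K^2+t}-K-\log K,\qquad\sum_{s=K}^{t-1}\epsilon_s\le\sqrt t.$$

*Proof.* Degenne et al. (2020, Theorem 6) consider cumulative tracking of any sequence in $\Sigma_K$, started from zero. They show that each count minus its cumulative weight stays in $[-\log K,1]$. Apply this to $N_k(t)-1$. The other claims follow from $\tilde\omega_k(s)\ge\epsilon_s$ and comparison with an integral. ∎

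**Lemma 3 (Good event).** *We have $\mathbb P(\mathcal E_t^c)\le2K/t^3$. If $\mathcal E_t\subseteq\{\tau_\delta\le t\}$ for all $t\ge\bar t$, where $\bar t\ge K\ge2$ is an integer, then $\mathbb E[\tau_\delta]\le\bar t+1$.*

*Proof.* The first claim is a union bound over $Kt$ Gaussian tails. For the second, sum $\mathbb P(\tau_\delta>t)$ over $t$, as in Degenne et al. (2019, Lemma 1). ∎

**Lemma 4 (Plug-in values).** *For all $w,x,y$, we have $|\sqrt{V(w,x)}-\sqrt{V(w,y)}|\le\|x-y\|_w$. Consequently,*
$$\sqrt{V(\omega(s),\mu)}\ge T^\star(\mu)^{-1/2}-\sqrt2\,\|\hat\mu(s)-\mu\|_\infty .$$
*Moreover, on $\mathcal E_t$ and for $K\le s\le t$, we have $|\sqrt{Z_s}-\sqrt{V(N(s),\mu)}|\le\sqrt{Kf/2}$.*

*Proof.* Each $\sqrt{V_i(w,\cdot)}$ is a distance to a set in the seminorm $\|\cdot\|_w$, which gives the first claim. For the second, let $\omega^\star$ be oracle weights of $\mu$. Then $V(\omega(s),\hat\mu(s))\ge V(\omega^\star,\hat\mu(s))$, and we apply the first claim to both sides. For the third, take $w=N(s)$. ∎

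**Lemma 5 (Oracle weights in BAI).** *Let $x$ have a unique largest coordinate $i$. Put $g_k=x_i-x_k$ and $H=\sum_{k\ne i}g_k^{-2}$. Then*
$$V(w,x)=\min_{k\ne i}\frac{g_k^2}{2(1/w_i+1/w_k)}.$$
*For $k\ne i$, the oracle weights satisfy*
$$\omega_kg_k^2=\frac{2(1+\omega_k/\omega_i)}{T^\star(x)},\qquad\omega_k\le\omega_i\le\frac12.$$
*Consequently, for $j,k\ne i$,*
$$2H\le T^\star(x)\le8H,\qquad\frac1{4Hg_k^2}\le\omega_k\le\frac2{Hg_k^2},\qquad\frac{\omega_k}{\omega_j}\le\frac{2g_j^2}{g_k^2}.$$

*Proof.* Garivier & Kaufmann (2016, Lemmas 3 and 4, and the Gaussian case in Section 2.2) prove the formula for $V$. They also show that all terms of the minimum are equal at the optimum, and that $\omega_i^2=\sum_{k\ne i}\omega_k^2$. This gives the second display, and hence $\omega_kg_k^2T^\star(x)\in[2,4]$. The last display follows because $\sum_{k\ne i}\omega_k\in[\frac12,1]$. ∎
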